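# Robust and Anytime-Consistent Ski Rental with Distributional Advice: The Exact Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional prediction for ski rental gives advice on every day, because it can be conditioned on the season having lasted that long. Existing robust algorithms, including the Clamp and Water-Filling policies of Kim and Fan (2026), measure consistency only on the first day. We determine how far this guarantee can be strengthened. A policy is *anytime $C$-consistent* if, on every day, its expected remaining cost is at most $C$ times the best possible under the conditioned prediction.

For *arbitrary distributions*, we find the exact optimal $C$ for every integer buy cost $b$ and every feasible robustness $R$. Deterministic robust algorithms cannot beat $C=b$. As $b\to\infty$, the randomized optimum is $R/(R-1)$ for $R\ge2$, attained by clamping the daily purchase probability. For $R<2$, a policy that ignores the prediction is optimal, and $C$ diverges as $R\downarrow e/(e-1)$.

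For *point predictions* and $R\ge2$, the anytime guarantee is free: the classical frontier $R\ln\frac R{R-1}$ survives. For large $R$ we determine the transition between the two frontiers to first order. It begins at about $4.745R$ support points.

## 1 Introduction

In the ski rental problem, an agent chooses each day between a small rental fee and a large one-time purchase, without knowing when the season will end. The best competitive ratios tend to $2$ for deterministic algorithms and to $e/(e-1)$ for randomized ones (Karlin et al., 1988; 1994). Kim and Fan (2026) give the agent an untrusted distribution over the season length. They impose a worst-case ratio $R$ and compare the expected cost with that of the best buying day for the distribution.

That comparison is made once, before the season starts. Suppose skis cost $50$ and the forecast says that each day is the last with probability $1/2$. A robust deterministic policy buys on some day. On that day it pays $50$, although the forecast says that renting costs $2$ in expectation. The day-one metric hardly notices, since the forecast considers that day unlikely. But an untrusted forecast can be wrong about the past and right about the future. We therefore ask for the best consistency that a robust policy can maintain on every day.

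### 1.1 Contributions and Overview

First, we prove a **lower bound** for all randomized policies, with the same inputs and robustness constraint as Kim and Fan. The hard instance is a geometric forecast. At their experimental setting $(b,R)=(50,1.7)$, no algorithm is anytime $2.67$-consistent. Both of their algorithms have worst-case anytime ratio at least $b$.

Second, we **match the lower bound exactly**. Their Clamp Policy confines the buying day to roughly $[\lambda b,b/\lambda]$. Our Hazard Clamp Policy confines the daily purchase probability to $[\lambda/b,1/(\lambda b)]$. It keeps their robustness $1+1/\lambda-1/b$ and has optimal anytime consistency $1+\lambda-\lambda/b$. A second policy covers all smaller feasible $R$. The same frontier is exact when the advisor may replace its forecast every morning.

Third, we **separate point predictions from distributions**. Let $R\ge2$ and let $b$ be large. Point predictions retain the classical randomized trade-off, while distributions push randomized algorithms back to the classical deterministic trade-off $(C-1)(R-1)=1$. For large $R$ we find the curve joining the two as the support size $n$ grows. The same curve applies when consistency is required only on days of forecast probability at least $e^{-n}$.

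The new lower bounds concern the anytime metric and do not limit day-one consistency. The frontier is exact, and the transition curve is asymptotic.

### 1.2 Related Work

Purohit et al. (2018) introduced ski rental with point predictions. For large $b$, their trade-offs are $C=R/(R-1)$ deterministically and $C=R\ln\frac R{R-1}$ with randomization. Both are optimal (Wei and Zhang, 2020; see also Bamas et al., 2020). The randomized bound is the strongest earlier lower bound we know that applies to our metric. On the other side, the folklore rule that buys with probability $1/b$ each day gives $R=C=2-1/b$. Memoryless rules are studied more generally by Raghavan and Snir (1994) and, with predictions, by Rutten et al. (2022).

**Distributional Predictions.** Diakonikolas et al. (2021) learn a policy from samples. Cui and Dinitz (2026) bound the loss by an unknown Wasserstein error and also give a deterministic robustification. These guarantees, like those of Kim and Fan, are evaluated on day one. Kang et al. (2025) condition the prior on survival each day, but do not impose a prescribed worst-case ratio.

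**Guarantees after Every History.** The idea of requiring a forward-looking performance ratio after every history appears in Schlag and Zapechelnyuk (2020), for search without priors. They too find that randomization is necessary and that constant stopping probabilities can be optimal. Adaptive regret (Hazan and Seshadhri, 2009) has a similar aim. To our knowledge, the trade-off between such a guarantee and robustness has not been determined for ski rental.

### 1.3 Organization

Section 2 defines the model. Section 3 gives the lower bound and Section 4 the matching policies. Section 5 treats point predictions and the transition. Proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 The Ski Rental Problem

Renting costs $1$ per day and buying costs an integer $b\ge2$. Write $B=b-1$ and $\gamma=b/B$. An algorithm maps a forecast to a *policy*, which is a random buying day $Z\in\{1,2,\dots,\infty\}$ independent of the season length. Put
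$$u_t=\Pr[Z\ge t],\qquad q_t=\Pr[Z=t\mid Z\ge t],\qquad m_t=\mathbb E[Z-t\mid Z\ge t].$$
We call $q_t$ the *purchase hazard*. If the season reaches day $t$, the expected payment on that day is
$$u_t(1+Bq_t)=bu_t-Bu_{t+1}.\tag{1}$$
Let $c(x)$ be the sum of these payments over $t\le x$. The policy is *$R$-robust* if $c(x)\le R\min\{x,b\}$ for all $x$. Since $c$ is nondecreasing with limit $m_1+b$, this is equivalent to
$$c(x)\le Rx\quad(x\le b)\qquad\text{and}\qquad m_1+b\le Rb,\tag{2}$$
as in Kim and Fan's Lemma 5.1.

Define $G_j=R-(R-1)\gamma^j$. Then $G_0=1$ and
$$bG_j-BG_{j+1}=R,\qquad G_j-G_{j+1}=(R-G_j)/B.\tag{3}$$
We assume that $R$ is at least the optimal randomized ratio $R_b=\gamma^b/(\gamma^b-1)$, which means $G_b\le0$.

The *front-loaded policy* $Z^\circ$ has $\Pr[Z^\circ>j]=\max\{G_j,0\}$. It is the policy of Kim and Fan's Theorem 5.2. By (1) and (3), it pays exactly $R$ on each day before its last possible buying day, and at most $R$ on that day. Since $Z^\circ\le b$, it is $R$-robust. Its hazards satisfy $1+Bq_t=\min\{b,R/G_{t-1}\}$, so they are nondecreasing.

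### 2.2 Distributional Predictions

A forecast $p$ is a distribution for the season length $D\in\{1,2,\dots\}$. Let $S_t=\Pr[D\ge t]$ and $h_t=\Pr[D=t\mid D\ge t]$, with $h_t=1$ if $S_t=0$.

Suppose $D\ge t$ and skis were not bought before day $t$. Let $V_t$ be the optimal expected cost from day $t$ on, with no robustness constraint. Let $J_t$ be the corresponding expected cost of the policy. Then
$$V_t=\min\{b,\ 1+(1-h_t)V_{t+1}\},\qquad J_t=q_tb+(1-q_t)\bigl(1+(1-h_t)J_{t+1}\bigr).\tag{4}$$
Day $t$ is *green* if $V_t=b$, so that buying is optimal, and *red* otherwise. When a policy is specified by its hazards, $J_t$ and $m_t$ are defined even on days it never reaches.

### 2.3 Performance Metrics

Day $t$ is *live* if $S_t>0$ and $u_t>0$. The metric $\mathrm{Cons}(p)$ in Kim and Fan's Section 6 is $J_1/V_1$. We study
$$\mathrm{ACons}(Z,p)=\sup_{t\text{ live}}\frac{J_t}{V_t},\qquad C^*_b(R)=\sup_p\ \inf_{Z\ R\text{-robust}}\mathrm{ACons}(Z,p).$$

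## 3 Limits of Anytime Consistency

### 3.1 Lower Bound

Robustness prevents a policy from buying too early, and it also limits the total wait. Together these constraints force a day on which the policy may still be renting but must buy soon.

**Lemma 3.1 (Waiting-Time Bound).** *Every $R$-robust policy satisfies $u_{j+1}\ge G_j$ for all $j\ge0$. If $G_j>0$, then also*
$$m_{j+1}+b\le\frac{R(b-j)}{G_j}.$$

The first inequality is the known envelope (Kim and Fan, Appendix C.4). The second identifies the quantity that determines the frontier:
$$M=\min_{j\ge0:\ G_j>0}\frac{R(b-j)}{G_j}.\tag{5}$$
Let $j^*$ attain this minimum. Taking $j=0$ gives $M\le Rb$, and applying the lemma to $Z^\circ$ gives $M\ge b$.

**Theorem 3.2 (Geometric Forecasts).** *Let $p$ be geometric with mean $\mu\in(1,b]$. Every $R$-robust policy satisfies*
$$\mathrm{ACons}(Z,p)\ge\frac{M}{M-b+\mu}.$$
*If $Z$ is bounded, then $\mathrm{ACons}(Z,p)\ge b/\mu$.*

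Letting $\mu\downarrow1$, every deterministic robust algorithm, including Clamp, has worst-case anytime ratio at least $b$.

The same holds for Water-Filling as stated in Kim and Fan's Algorithm 2, which buys only on days up to $b$ and on one later support point. Give it a geometric forecast truncated at some $N\ge b$. Its last buying day is then live, and on that day $J_t=b$ and $V_t\le\mu$.

### 3.2 A Concrete Example

For $(b,R)=(50,1.7)$ we have $j^*=21$, $G_{21}\approx0.630$ and $M\approx78.24$. Every robust policy reaches day $22$ without skis with probability at least $0.63$. From there it can afford fewer than $28.25$ further rentals on average. The geometric forecast of mean $20$ therefore forces an anytime ratio above $1.62$. As $\mu\downarrow1$, the bound rises to about $2.676$.

## 4 Optimal Randomized Algorithms

### 4.1 The Hazard Clamp Policy

Anytime consistency can be certified one day at a time.

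**Lemma 4.1 (Local Conditions).** *Let $k>0$ and $C=1+k$. Suppose that every day $t$ with $t_0\le t<\tau$ satisfies*
$$q_t(b-V_t)\le k\ \text{ if $t$ is red},\qquad q_t(kb+1)\ge1\ \text{ if $t$ is green}.$$
*If $\tau=\infty$, or $S_\tau=0$, or $J_\tau\le CV_\tau$, then $J_t\le CV_t$ on all these days.*

**Definition 4.2 (Hazard Clamp Policy).** Fix $\lambda\in(0,1]$. On each red day, buy with probability $\lambda/b$. On each green day, buy with probability $\min\{1,1/(\lambda b)\}$.

**Theorem 4.3 (Robust-Consistent Bound).** *The Hazard Clamp Policy is $(1+1/\lambda-1/b)$-robust. For every forecast, its anytime ratio is at most $1+\lambda-\lambda/b$.*

### 4.2 The Exact Frontier

Theorem 4.3 covers $R\ge2-1/b$. For smaller $R$ we use the *Capped Policy*. It follows $Z^\circ$ for $j^*$ days and then buys with probability $1/(M-B)$ each day. It does not use the forecast.

**Theorem 4.4 (Exact Frontier).** *For every $b\ge2$ and $R\ge R_b$,*
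$$\boxed{C^*_b(R)=\frac{M}{M-b+1}.}$$

1. *If $R\ge2-1/b$, this equals $R/(R-1+1/b)$, and the Hazard Clamp Policy attains it.*
2. *If $R<2-1/b$, the Capped Policy attains it.*

**Corollary 4.5 (Large Buy Cost).** *Fix $R>e/(e-1)$. As $b\to\infty$, $C_b^*(R)\to1+1/s$. Here $s=R-1$ if $R\ge2$. Otherwise $s\in(0,1)$ solves*
$$(1+s)e^{1-s}=\frac R{R-1}.$$
*The limit grows as $\Theta(\delta^{-1/2})$ when $\delta=R-e/(e-1)\downarrow0$.*

The table compares this limit with the classical frontier.

| $R$ | 1.6 | 1.7 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Point predictions, day one | 1.569 | 1.508 | 1.386 | 1.216 | 1.116 |
| Distributions, anytime | 5.79 | 2.81 | 2 | 1.5 | 1.25 |

**Remark 4.6.** The proof of Theorem 4.3 shows that the Hazard Clamp Policy is also $R$-robust when costs are counted from any later day. No policy has this property for $R<2-1/b$. It would need $q_t\le(R-1)/B<1/b$ on every day, giving $m_1>B>(R-1)b$.

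### 4.3 Revised Forecasts

Suppose the advisor issues a new forecast each morning, without seeing the algorithm's coins. Call an algorithm *$C$-recovering* if the following holds for every day $t$ that it can reach without buying. Whenever the forecasts from day $t$ on are the true conditional distributions, its expected remaining cost is at most $C$ times the optimum, whatever it was told earlier.

**Corollary 4.7 (Recovery).** *The least $C$ for which an $R$-robust algorithm is $C$-recovering is $C_b^*(R)$. This remains true if every forecast is a point prediction.*

A single distribution is thus exactly as hard as an unlimited stream of revised point predictions.

## 5 From Point Predictions to Distributions

### 5.1 Point Predictions

**Theorem 5.1 (Point Predictions).** *Let $R\ge2-1/b$. Over point forecasts, the optimal worst-case anytime consistency and the optimal worst-case day-one consistency both equal $(\mathbb EZ^\circ+B)/b$. This tends to $R\ln\frac R{R-1}$ as $b\to\infty$.*

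The day-one frontier is classical, and the policy we use has the form of Kim and Fan's one-hot optimizer (their Theorem C.1). The new assertion is that the guarantee holds on every day.

### 5.2 A Phase Transition

For large $R$, the excess over $1$ is about $1/(2R)$ for points and $1/R$ for distributions. We interpolate in two ways, each with an integer parameter $n\ge1$.

- $C_b^{\rm supp}(R,n)$ is defined like $C^*_b(R)$, but only forecasts with at most $n$ support points are allowed.
- $C_b^{\rm tail}(R,n)$ allows all forecasts, but counts only live days with $S_t\ge e^{-n}$.

For $a\in(0,1)$, define
$$I(a)=\int_0^a\frac{dz}{(1-\sqrt z)^2}=\frac{2\sqrt a}{1-\sqrt a}+2\ln(1-\sqrt a).$$
The ratio $I(a)/a$ increases continuously from $1$ to $\infty$. Its value at $a=1/2$ is
$$\kappa_0=4\bigl(1+\sqrt2-\ln(2+\sqrt2)\bigr)\approx4.745.$$

**Theorem 5.2 (Phase Transition).** *Suppose $R\to\infty$, $b/R\to\infty$ and $n/R\to\kappa\in[0,\infty)$. Then $C_b^{\rm supp}(R,n)$ and $C_b^{\rm tail}(R,n)$ both equal*
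$$1+\frac{\psi(\kappa)+o(1)}R.$$
*Here $\psi(\kappa)=1/2$ for $\kappa\le\kappa_0$. For $\kappa>\kappa_0$, $\psi(\kappa)$ is the unique $a\in(1/2,1)$ with $I(a)=\kappa a$.*

**Intuition.** A forecast discourages buying by keeping $V_t$ near $vb$ for some $v<1$. A $(1+k)$-consistent policy can then buy at rate only about $k/((1-v)b)$. Every $vb$ such days use up one support point, or one unit of $\ln(1/S_t)$. A smaller $v$ slows the policy more, but exhausts this budget sooner. The hardest forecast takes $v=1-\sqrt z$, where $zb/k$ is the wait still to be forced. Its total budget is $I(a)/k$ when $k=a/R$.

## 6 Conclusion

We determined the exact price of keeping distributional consistency valid throughout the season under a hard robustness constraint. Randomization is necessary, and advice improves the worst case only when $R>2-1/b$. The exact values of $C_b^{\rm supp}$ and $C_b^{\rm tail}$ for fixed $R$ and general $n$ remain open.

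## A Proofs of Theoretical Results in Section 3

### A.1 Proof of Lemma 3.1 (Waiting-Time Bound)

Put $e_j=u_{j+1}-G_j$, so $e_0=0$. By (1) and (3), the payment on day $t$ is $R+be_{t-1}-Be_t$. Summing,
$$c(j)=Rj+\sum_{i<j}e_i-Be_j.$$
Robustness gives $c(j)\le Rj$ for every $j$, so $Be_j\ge\sum_{i<j}e_i$. By induction every $e_j$ is nonnegative. This proves the first claim and shows that $c(j)\ge Rj-Be_j$.

If $G_j>0$, the payments after day $j$ sum to $u_{j+1}(m_{j+1}+b)$. Hence
$$Rb\ \ge\ Rj-Be_j+(G_j+e_j)(m_{j+1}+b)\ \ge\ Rj+G_j(m_{j+1}+b).\qquad\square$$

### A.2 Proof of Theorem 3.2 (Geometric Forecasts)

Here $h_t=h=1/\mu$. From any day, renting $i$ times and then buying costs $\mu+(b-\mu)(1-h)^i$ in expectation, and never buying costs $\mu$. So $V_t=\mu$. If $Z$ is bounded, its last possible buying day is live and has $J_t=b$. This proves the second claim.

For the first, suppose $C=\mathrm{ACons}(Z,p)$ is finite. Put $N_t=u_tJ_t$, with $N_t=0$ if $u_t=0$. Then $N_t\le C\mu u_t$, which is summable by (2). By (4),
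$$N_t-(1-h)N_{t+1}=u_t(1+Bq_t).$$
Let $u=u_{j^*+1}$ and $m=m_{j^*+1}$. Lemma 3.1 gives $u>0$ and $m\le M-b$. Sum over $t>j^*$ and use $\sum_{t>j^*}u_t=u(m+1)$:
$$u(m+b)=(1-h)N_{j^*+1}+h\sum_{t>j^*}N_t\le C\mu u\,(1+hm)=Cu(m+\mu).$$
Thus $C\ge(m+b)/(m+\mu)$. The right side is nonincreasing in $m$, so it is at least $M/(M-b+\mu)$. $\square$

## B Proofs of Theoretical Results in Section 4

### B.1 Proof of Lemma 4.1 (Local Conditions)

We first show that
$$q_tb+(1-q_t)\bigl(1+(1-h_t)CV_{t+1}\bigr)\le CV_t.\tag{6}$$

**Red days.** Here $(1-h_t)V_{t+1}=V_t-1$, so the left side equals $CV_t-k+q_t(b-CV_t+k)$. Since $V_t\ge1$, this is at most $CV_t-k+q_t(b-V_t)\le CV_t$.

**Green days.** Since $V_{t+1}\le b$, the left side is at most $Cb+1-q_t(kb+1)\le Cb=CV_t$.

For finite $\tau$, backward induction with (4) and (6) proves the lemma. If $S_\tau=0$, then $h_{\tau-1}=1$ and $J_\tau$ plays no role. For $\tau=\infty$, apply the same induction to the cost incurred before day $N$, and let $N\to\infty$ by monotone convergence. $\square$

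### B.2 Proof of Theorem 4.3 (Robust-Consistent Bound)

**Robustness.** Every hazard lies in $[\lambda/b,1/(\lambda b)]$. Each daily payment is therefore at most $1+B/(\lambda b)\le1+1/\lambda-1/b$. Also $m_1+b\le b/\lambda-1+b$. Both conditions in (2) hold, for any sequence of colors.

**Consistency.** Take $k=\lambda B/b$. On a red day, $q_t(b-V_t)\le\lambda B/b=k$. On a green day, either $q_t=1$ or $q_t(kb+1)=(\lambda B+1)/(\lambda b)\ge1$. Apply Lemma 4.1 with $\tau=\infty$. $\square$

### B.3 Proof of Theorem 4.4 (Exact Frontier)

Letting $\mu\downarrow1$ in Theorem 3.2 gives $C_b^*(R)\ge M/(M-B)$.

**Case 1: $R\ge2-1/b$.** Take $\lambda=1/(R-1+1/b)\le1$. Theorem 4.3 gives robustness $R$ and anytime ratio at most $Rb/(Rb-B)$. Since $M\le Rb$, this is at most $M/(M-B)$. All three quantities are therefore equal.

**Case 2: $R<2-1/b$.** Write $j=j^*$, $C=M/(M-B)$ and $\beta=R/M=G_j/(b-j)$. Since $G_1=1-(R-1)/B>B/b$, index $1$ is strictly better than index $0$ in (5). Hence $1\le j\le b-1$.

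By (5) and $G_b\le0$, we have $G_i\le\beta(b-i)$ for all $0\le i\le b$, with equality at $j$. Therefore
$$G_{j-1}-G_j\le\beta\le G_j-G_{j+1}.$$
Using (3) and $R-B\beta=R/C$, this becomes
$$G_j\le R/C\le G_{j-1}\le1.\tag{7}$$

The Capped Policy pays $R$ on each of its first $j$ days. Afterwards $1+Bq_t=C$, so it pays at most $G_jC\le R$ per day. Its total payment is $Rj+G_jM=Rb$. It is therefore $R$-robust.

For $t\le j$, the quantity $1+Bq_t=R/G_{t-1}$ increases with $t$ and is at most $C$ by (7). So the hazards are nondecreasing throughout, and $1+Bq_t\le C$ on every day. Monotonicity gives $m_t+b\le m_1+b=Rb\le Cb$.

Starting from any day, the expected cost of $x$ remaining days is thus at most $C\min\{x,b\}$. Averaging over $x=D-t+1$ given $D\ge t$ yields $J_t\le CV_t$. $\square$

### B.4 Proof of Corollary 4.5 (Large Buy Cost)

The case $R\ge2$ is immediate from Theorem 4.4. Let $R<2$. We have $Rb/M=\max_{0\le j<b}G_j/(1-j/b)$. Since $\gamma\ge e^{1/b}$, only indices with $j/b\le\ln\frac R{R-1}<1$ matter. By uniform convergence,
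$$\frac{Rb}M\to\max_{0\le x<1}\frac{R-(R-1)e^x}{1-x}.$$
The derivative has the sign of $R-(R-1)(2-x)e^x$. This expression decreases on $[0,1]$ and vanishes at $x=1-s$. The maximum is $R/(1+s)$, so $M/b\to1+s$ and $C_b^*(R)\to1+1/s$.

Finally, $e-(1+s)e^{1-s}=\Theta(s^2)$ and $e-R/(R-1)=\Theta(\delta)$, so $s=\Theta(\sqrt\delta)$. $\square$

### B.5 Proof of Corollary 4.7 (Recovery)

Run the policy of Theorem 4.4, coloring each day by that morning's forecast. Robustness holds for any sequence of colors. The hazard depends only on the date and the current color. Once the forecasts are correct, the remaining run is therefore the one analyzed above.

For the lower bound, announce every morning that today is the last day. The algorithm's response is an $R$-robust policy. On each day the announcement may be correct, so $1+Bq_t\le C$ whenever $u_t>0$. Hence $(C-1)(m_{j^*+1}+1)\ge B$. Lemma 3.1 gives $m_{j^*+1}+1\le M-B$, so $C\ge M/(M-B)$. $\square$

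## C Proofs of Theoretical Results in Section 5

### C.1 Proof of Theorem 5.1 (Point Predictions)

Let the forecast be $D=y$, so $V_t=\min\{b,y-t+1\}$ for $t\le y$.

**Lower bound.** Let $y\ge b$. Lemma 3.1 and Markov's inequality give
$$J_1=\sum_{t\le y}u_t+B(1-u_{y+1})\ge\mathbb EZ^\circ+B(1-Rb/y).$$
Divide by $V_1=b$ and let $y\to\infty$.

**Upper bound.** If $y<b$, buy on day $b$. This is $(2-1/b)$-robust and has $J_t=V_t$ on all live days.

If $y\ge b$, put $w=y-b+1$. Let $Z=Z^\circ$ if $Z^\circ\le w$, and $Z=y+1$ otherwise. Each payment up to day $y$ is at most $R$. The hazards of $Z^\circ$ are at least $\min\{1,(R-1)/B\}\ge1/b$, so $\mathbb E\min\{Z^\circ,w\}\le b\Pr[Z^\circ\le w]$. Hence
$$\mathbb EZ=\mathbb E\min\{Z^\circ,w\}+b\Pr[Z^\circ>w]\le b.$$
This gives $m_1+b\le2b-1\le Rb$, so the policy is $R$-robust.

On live days $t>w$ we have $J_t=V_t$. On live days $t\le w$ we have $V_t=b$, and the remaining cost is at most $Z^\circ-t+b$. Because $Z^\circ$ has nondecreasing hazards, $\mathbb E[Z^\circ-t\mid Z^\circ\ge t]\le\mathbb EZ^\circ-1$. Thus $J_t\le\mathbb EZ^\circ+B$.

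**Limit.** The total payment $\mathbb EZ^\circ+B$ is within $R$ of $R\lceil\ln\frac R{R-1}/\ln\gamma\rceil$, and $b\ln\gamma\to1$. $\square$

### C.2 Proof of Theorem 5.2: Lower Bound

**Step 1: the value $1/2$.** For $0\le x\le1/R$ we have $e^x-1\le x/(1-x)\le xR/(R-1)$. Since $\gamma\le e^{1/B}$, it follows that $G_j\ge1-jR/B$ for $j\le B/R$. Summing gives $\mathbb EZ^\circ\ge B/(2R)$.

Both models allow point forecasts and count day one. By Theorem 5.1, both optima are at least
$$\Bigl(1-\frac1b\Bigr)\Bigl(1+\frac1{2R}\Bigr)=1+\frac{1/2-o(1)}R.$$

Now fix $a\in(0,1)$ with $I(a)<\kappa a$, if one exists, and put $k=a/R$. It remains to construct, for large $R$, a forecast on which no $R$-robust policy has ratio at most $1+k$ on all counted days.

**Step 2: stages.** Choose $a'\in(a,1)$ and $\eta>0$ with $(1+\eta)I(a')<\kappa a$. For an integer $r$, put $\Delta=a'/r$ and $z_i=i\Delta$. For $1\le i\le r$, put
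$$v_i=1-\sqrt{z_i},\qquad\xi_i=(1+\eta)\Delta/v_i.$$
For large enough $r$,
$$\sum_i\frac{\xi_i}{v_i}<\kappa a,\qquad\xi_i<1-v_i,\qquad\Bigl(1-\frac{\xi_i}{1-v_i}\Bigr)(z_{i-1}+\xi_i)\ge z_i.\tag{8}$$
The first expression is a Riemann sum for $(1+\eta)I(a')$. The second inequality holds because $\xi_i=O(\Delta)$ uniformly and $1-v_i\ge\sqrt\Delta$. The left side of the third is at least
$$z_{i-1}+\xi_iv_i-\xi_i^2/\sqrt\Delta=z_i+\eta\Delta-O(\Delta^{3/2}).$$
Fix such an $r$, independent of $R$.

The forecast will consist of consecutive stages $r,r-1,\dots,1$, where stage $i$ lasts $\ell_i=(1+o(1))\xi_ib/k$ days. Steps 3 and 4 establish the following property in the two models.

> **(P)** A policy with ratio at most $1+k$ on counted days buys during stage $i$ with probability at most $\xi_i/(1-v_i)+o(1)$, conditional on not having bought earlier.

Assume (P). Let $m^{(i)}$ be the value of $m_t$ on the first day of stage $i$, and set $m^{(0)}=0$. Then
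$$m^{(i)}\ge\Bigl(1-\frac{\xi_i}{1-v_i}-o(1)\Bigr)\bigl(\ell_i+m^{(i-1)}\bigr).$$
By (8) and induction, $km^{(i)}/b\ge z_i-o(1)$. Hence $m_1=m^{(r)}\ge(a'/a-o(1))Rb>Rb$, which violates (2).

**Step 3: bounded support.** Let stage $i$ consist of $\lfloor\xi_i/(kv_i)\rfloor$ blocks of $\lfloor v_ib\rfloor$ days. Set $h_t=1-k^2$ on the last day of each block, except that $h_t=1$ at the end of the final block. Set $h_t=0$ on the other days of each block. By (8), the support size is at most $n$ for large $R$.

Let $t$ be the first day of a block of length $d$ in stage $i$. Renting through the block shows that $V_t\le d+k^2b$. If the policy buys in this block with conditional probability $\pi$, then $J_t\ge\pi b+(1-\pi)d$. So $J_t\le(1+k)V_t$ forces
$$\pi\le\frac{kd+(1+k)k^2b}{b-d}=(1+o(1))\frac{kv_i}{1-v_i}.$$
A union bound over the blocks of the stage gives (P).

**Step 4: bounded tail.** Let $\ell_i=\lfloor\xi_ib/k\rfloor$. Put $\mu_t=v_ib$ during stage $i$, and $\mu_t=v_1b$ after the last stage. This sequence is nondecreasing and, for large $b$, lies in $(1,b)$. Define the forecast by
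$$1-h_t=(\mu_t-1)/\mu_{t+1}.$$
Then $h_t\mu_{t+1}=1+\mu_{t+1}-\mu_t$, so $h_t\ge1/b$. The first recursion in (4) is therefore a contraction on bounded sequences. Since $(\mu_t)$ solves it, $V_t=\mu_t$ and every day is red.

We also have $S_t=(\mu_1/\mu_t)\prod_{t'<t}(1-1/\mu_{t'})$. Up to and including the day after the last stage,
$$-\ln S_t\le O(1)+(1+o(1))\sum_i\frac{\xi_i}{kv_i}\le n$$
for large $R$, by (8). All live days in this range are counted.

Put $\rho_t=u_t(J_t-V_t)$, so $0\le\rho_t\le k\mu_tu_t$ in this range. By (4),
$$\rho_t=(u_t-u_{t+1})(b-\mu_t)+(1-h_t)\rho_{t+1}.$$
Sum over the days $t_0\le t<t_1$ of stage $i$:
$$(1-v_i)b\,(u_{t_0}-u_{t_1})=\rho_{t_0}-\rho_{t_1}+\sum_th_t\rho_{t+1}\le ku_{t_0}\Bigl(b+\sum_t(1+\mu_{t+1}-\mu_t)\Bigr)\le ku_{t_0}(\ell_i+2b).$$
The conditional purchase probability is thus at most $(\xi_i+2k)/(1-v_i)$, which gives (P). $\square$

### C.3 Proof of Theorem 5.2: Upper Bound

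Fix $a\in(\psi(\kappa),1)$, so $a>1/2$ and $I(a)>\kappa a$. Choose $a'\in(0,a)$ with $I(a')>\kappa a$. Put
$$k=a/R,\qquad C=1+k,\qquad K=\lceil B/(R-1)\rceil,\qquad T=K+\lceil b\sqrt R\rceil.$$
All asymptotic estimates below are uniform over forecasts. Write $Y_t=S_tV_t$. By (4), $Y_t$ is nonincreasing, and $Y_t-Y_{t+1}=S_t$ on red days.

Steps 1–3 construct a *late rule*, which specifies the hazards from day $T$ on. For large $R$ it will satisfy:

- **(i)** $J_t\le CV_t$ on all counted days $t\ge T$, and on day $T$ whenever $S_T>0$.
- **(ii)** $m_T\le a'b/k$.

Step 4 supplies the earlier days.

**Step 1: a budget bound.** By the arithmetic–geometric mean inequality, for $0\le v<1$ and $z\ge0$,
$$v\Bigl(1-\frac z{1-v}\Bigr)=1+z-(1-v)-\frac z{1-v}\le(1-\sqrt z)^2.\tag{9}$$

Consider a finite nonnegative sequence with $z_0=o(1)$ and
$$z_i-z_{i-1}\le w_i\bigl((1-\sqrt{z_{i-1}})^2+1/R\bigr),\qquad0\le w_i\le k,\qquad\sum_iw_i\le\kappa a+o(1).\tag{10}$$
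We claim that all its terms are at most $a'$ for large $R$.

Otherwise, stop at the first term above $a'$. Every upward step until then is at most $2k$, so all these terms lie in $[0,a'+2k]$. On this interval $I'(z)=(1-\sqrt z)^{-2}$ is bounded and uniformly continuous. Step $i$ therefore increases $I$ by at most $(1+o(1))w_i$. Summing gives $I(a')\le\kappa a+o(1)$, a contradiction.

We apply this claim to the values $km_t/b$, read backward in time.

**Step 2: the late rule for bounded support.** Split the days from $T$ to the last support point into at most $n$ blocks, ending a block at each support point. On days $t\ge T$ with $S_t=0$, buy at once. If the first day of a block is green, buy on that day.

Suppose instead that a block of length $d$ starts on a red day $t$. The forecast hazard is zero before its last day, so (4) shows that all its days are red and that $d\le V_t<b$. Buy on day $t$ with probability $q=\min\{1,kd/(b-d)\}$, and otherwise rent through the block.

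We prove (i) by backward induction over blocks. A green first day has $J_t=V_t$. In a red block, consider a day $t'$ with $d'$ days left in the block. The induction hypothesis shows that renting through the block and then following the rule costs at most $CV_{t'}-kd'$. This also holds in the final block, where the season ends. On the first day,
$$J_t\le qb+(1-q)(CV_t-kd)\le CV_t-kd+q(b-d)\le CV_t.$$

For (ii), let $z'=km_t/b$ at the start of a block and $z=km_{t+d}/b$ just after it. If the rule buys surely, then $z'=0$. Otherwise $m_t=(1-q)(d+m_{t+d})$, and (9) with $v=d/b$ gives
$$z'-z\le kv\Bigl(1-\frac z{1-v}\Bigr)\le k(1-\sqrt z)^2.$$
So (10) holds with $z_0=0$ and $w_i=k$, since $kn\to\kappa a$. This proves (ii).

**Step 3: the late rule for bounded tail.** Let $\tau$ be the first day $t\ge T$ with $S_t<e^{-n}$, and put $W=\lceil b\ln(1/k)\rceil$.

- For $T\le t<\tau$, buy surely on green days, and with probability $\min\{1,k/(b-V_t)\}$ on red days.
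- From day $\tau$ on, buy on the first green day, and on day $\tau+W+b$ at the latest.

We first show that $J_\tau\le CV_\tau$ when $S_\tau>0$. The argument is a tail-decay estimate of the kind used by Cui and Dinitz (2026). If a green day occurs by the deadline, then $J_\tau=V_\tau$. Otherwise all these days are red, so $Y_{t+1}=Y_t-S_t\le(1-1/b)Y_t$ on each of them. Hence
$$S_\tau(J_\tau-V_\tau)\le bS_{\tau+W+b}\le\sum_{t=\tau+W}^{\tau+W+b-1}S_t\le Y_{\tau+W}\le(1-1/b)^WY_\tau\le kY_\tau.$$
Lemma 4.1 now gives (i).

For (ii), let $\tau'$ be the first day $t\ge T$ that is green or equals $\tau$. Then $km_{\tau'}/b\le k(W+b)/b=o(1)$. If $\tau'=T$, we are done. Otherwise, for $T\le t<\tau'$ put
$$v=V_t/b,\qquad z=km_{t+1}/b,\qquad z'=km_t/b,\qquad w_t=\frac k{V_t+b/R}\le k.$$
If $q_t=1$, then $z'=0$. Otherwise $m_t=(1-q_t)(1+m_{t+1})$. Using $k/b=w_t(v+1/R)$ and (9),
$$z'-z\le\frac kb\Bigl(1-\frac z{1-v}\Bigr)\le w_t\bigl((1-\sqrt z)^2+1/R\bigr).$$

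To bound the weights, let $\widetilde Y_t=S_t(V_t+b/R)$. These days are red, so
$$\widetilde Y_{t+1}\le\widetilde Y_t-S_t=\widetilde Y_t(1-w_t/k).$$
We have $\widetilde Y_T\le b+b/R$ and $\widetilde Y_{\tau'-1}\ge e^{-n}b/R$. Bounding the last weight by $k$,
$$\sum_{t=T}^{\tau'-1}w_t\le k+k\ln\frac{\widetilde Y_T}{\widetilde Y_{\tau'-1}}\le k\bigl(1+n+\ln(R+1)\bigr)=\kappa a+o(1).$$
Thus (10) holds, and (ii) follows.

**Step 4: the early days.** Draw $U$ uniformly from $\{1,\dots,K\}$. Buy on the first green day $t$ with $U\le t<T$. If there is none, follow the late rule from day $T$.

*Robustness.* Since $Z\ge U$, we have $c(x)\le x+B\Pr[U\le x]\le x+Bx/K\le Rx$. By (ii),
$$m_1+b\le T+m_T+b\le O(b\sqrt R)+(a'/a)Rb\le Rb$$
for large $R$. So (2) holds.

*Consistency.* Fix a live day $t<T$, and let $\sigma$ be the first green day at or after $t$. For a fixed $U$, unroll (4) from day $t$. Renting on a red day or buying on a green day adds nothing to the excess cost over $V_t$. Renting on a green day adds at most $1$, and before day $T$ this happens only on days in $[\sigma,U)$. Averaging over $U$ and using (i),
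$$S_t(J_t-V_t)\le S_\sigma\,\mathbb E\bigl[(U-\sigma)^+\mid Z\ge t\bigr]+\Pr[Z\ge T\mid Z\ge t]\;kY_T.\tag{11}$$
The first term is zero if $\sigma$ does not exist.

If $t>K$, the first term vanishes and the second is at most $kY_t$, as required.

Now let $t\le K$. Let $g$ be the last green day before $t$, or $0$ if there is none. Given $Z\ge t$, the variable $U$ is uniform on $\{g+1,\dots,K\}$. Since $\sigma\ge g+1$, the expectation in (11) is at most $(K-1)/2\le b/(2(R-1))$. Also $bS_\sigma=Y_\sigma\le Y_t$. The first term is therefore at most $Y_t/(2(R-1))$.

The second term vanishes unless all days in $[K,T)$ are red. In that case
$$Y_t\ge Y_K\ge(T-K)S_T\ge\sqrt R\,Y_T.$$
Dividing (11) by $Y_t$ gives
$$\frac{J_t}{V_t}-1\le\frac1{2(R-1)}+\frac k{\sqrt R}\le k$$
for large $R$, because $a>1/2$.

Both optima are thus eventually at most $1+a/R$, for every $a\in(\psi(\kappa),1)$. Together with Appendix C.2, this proves Theorem 5.2. $\square$
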